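# Tuning Lasso-type median regression by the unmodified BIC when the dimension grows

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the two-stage median regression estimator of Xu and Ying (2010), in which BIC selects both the level $\eta$ and the exponent $\gamma$ of an adaptive $L_1$ penalty. Its oracle property was established for a fixed number $p$ of variables, and published extensions to growing $p$ enlarge the BIC penalty. We show that no enlargement is needed when the largest exponent searched, $\Gamma_n$, is $o(\log n)$. We assume i.i.d. integrable errors with a bounded density that is positive and Lipschitz near the median, a well-conditioned design without dominant rows, a uniformly consistent first stage, and a lower bound on the nonzero coefficients. For well-conditioned Gaussian designs, the design and first-stage conditions allow $n/\log^{70}n$ variables, of which $\sqrt n/\log^{21}n$ may be relevant. The condition on $\Gamma_n$ is sharp. Take a standard Gaussian design with $p=\lfloor n^\alpha\rfloor$, $0<\alpha<1$, and fixed nonzero coefficients, and put $\kappa=f(0)E|e_1|$, where $f$ is the error density. For $\alpha\ne\kappa$, the oracle property holds if and only if $\alpha<\kappa$ or $\Gamma_n=o(\log n)$.

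**Keywords** Median regression · Adaptive Lasso · Oracle property · Bayesian information criterion · Diverging dimension

## 1 Introduction

Least absolute deviation (LAD) fitting is a standard robust method for the linear model

$$Y_i=x_i^T\beta_0+e_i,\qquad 1\le i\le n,$$

with $p<n$ covariates and i.i.d. errors of median zero. It minimizes $L(\beta)=\sum_i|Y_i-x_i^T\beta|$. We write $X$ for the design matrix and $S$ for the support of $\beta_0$.

Xu and Ying (2010) proposed a two-stage method for recovering $S$, related to the adaptive Lasso of Zou (2006) and the LAD-Lasso of Wang et al. (2007). The first stage computes the LAD estimate $\tilde\beta$ and standardizes it,

$$t_j=|\tilde\beta_j|\big/\{(X^TX)^{-1}_{jj}\}^{1/2}.$$

The second stage minimizes

$$L(\beta)+\sqrt n\sum_{j=1}^p\lambda_j|\beta_j|,\qquad \lambda_j=\eta\,t_j^{-\gamma}.\tag{1}$$

Here we use the usual standard errors for i.i.d. errors, whose common factor is absorbed in $\eta$. The pair $(\eta,\gamma)\in(0,\infty)\times(1,\infty)$ is chosen to minimize

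$$\mathrm{IC}(\hat\beta)=L(\hat\beta)+\omega_n\|\hat\beta\|_0,\tag{2}$$

with the BIC value $\omega_n=\hat\sigma(\log n)/2$, $\hat\sigma=L(\tilde\beta)/n$. Their Theorems 3 and 5 give, for fixed $p$, the oracle property of Fan and Li (2001). That is, the estimator finds $S$ and has the limit law of the LAD fit on $S$.

For growing $p$ the literature changes the criterion. For mean regression and likelihood models, see Chen and Chen (2008), Wang et al. (2009), Fan and Tang (2013) and Hui et al. (2015). The closest results for quantile regression are those of Lee et al. (2014), who multiply $\log n$ by a diverging factor, and Zheng et al. (2015), who tune an adaptive $L_1$ penalty by a generalized criterion. Both restrict the size of the candidate models. The usual argument, explicit in Fan and Tang (2013), bounds the criterion of a penalized fit from below by that of the unpenalized refit. The penalty must then exceed the largest spurious improvement in fit, which is of order $\log p$.

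That argument ignores shrinkage. For least squares, shrinkage is known to offset selection in the degrees of freedom of the Lasso (Zou et al. 2007) and in the covariance test (Lockhart et al. 2014). Giraud et al. (2012) observed in simulations that BIC overfits with hard thresholding and SCAD but not with the Lasso. We use this idea for the $L_1$ loss, with weights computed from the same data and with the exponent also selected.

Let $\Gamma_n$ be the largest exponent searched. Under the conditions on the errors, design, first stage and signal listed in Sect. 2, Theorem 1 gives the oracle property for every deterministic $\omega_n\le\log n$ such that

$$\frac{\omega_n}{\Gamma_n\log(2\log n/\omega_n)}\to\infty .$$

This requirement does not involve $p$, and neither $\eta$ nor the model size is restricted. For bounded exponents it reads $\omega_n/\log\log n\to\infty$. For BIC with integrable errors it becomes $\Gamma_n=o(\log n)$.

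Theorem 2 shows that the last condition cannot be weakened, using a standard Gaussian design with fixed coefficients. In particular, with normal errors, the original unrestricted search over $\gamma$ succeeds for $p=\lfloor n^\alpha\rfloor$ if $\alpha<1/\pi$ and fails if $1/\pi<\alpha<1$. The restricted search succeeds for all $\alpha<1$.

Section 2 gives the conditions and a quadratic expansion of the loss. Section 3 develops the optimality conditions and a change of measure. Section 4 proves the oracle property, and Sect. 5 treats Gaussian designs and sharpness.

## 2 The penalized $L_1$ estimator

Put $\ell=\log n$, $s=|S|\ge1$, $q=p-s\ge1$, $\beta_{\min}=\min_{j\in S}|\beta_{0j}|$ and $\varepsilon_i=\operatorname{sgn}(e_i)$. The design is deterministic until Sect. 5. If the LAD estimate is not unique, $\tilde\beta$ is the lexicographically first minimizer. It interpolates $p$ observations, so under (C.1) below all $t_j$ are positive almost surely.

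The exponent ranges over a nonempty set $\mathcal G_n\subset[1,\infty)$ with infimum $\gamma_n$ and supremum $\Gamma_n$. A *candidate* is any minimizer of (1) for some $\eta>0$ and $\gamma\in\mathcal G_n$. The *tuned estimator* is any candidate whose criterion (2) is within $1/n$ of the infimum over candidates. The penalty $\omega_n>0$ may be random.

Let $V$ be the span of the columns $X_S$, with projection $P_V$, and let $1_j$ be the $j$th unit vector. Define

$$U_j=n^{-1/2}(I-P_V)X_j\quad(j\notin S),\qquad U_j=n^{1/2}X_S(X_S^TX_S)^{-1}1_j\quad(j\in S).$$

Set $U=(U_j)_{j\notin S}$, $\Sigma=U^TU$ and $z=U^T\varepsilon$. We call the indices outside $S$ null. The conditions are as follows.

(C.1) The errors have a fixed distribution $F$ with median 0 and a bounded density $f$, which is positive and Lipschitz near 0.

(C.2) The eigenvalues of $X^TX/n$ lie in $[1/C_0,C_0]$ for a constant $C_0$.

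(C.3) $(s+\sqrt p)\max_j\|U_j\|_\infty=O(\ell^{-20})$. Also, uniformly over $w$ in the column space of $X$ with $\|w\|^2\le p\ell^7$,
$$\sum_iw_i^2(1\wedge|w_i|)=O(\ell^{-20})\|w\|^2 .$$

(C.4) $\|X(\tilde\beta-\beta_0)\|_\infty=o_p(\ell^{-8})$, and $P(\sqrt n\|\tilde\beta-\beta_0\|_\infty\le\rho_n)\to1$ for a sequence $\rho_n$.

(C.5) $\sqrt n\beta_{\min}\ge2C_0\rho_n(s\ell^6)^{1/\gamma_n}$, $\ \omega_n=O_p(\ell^3)$, and $(\ell+\omega_n)/(n\beta_{\min}^2)\to0$ in probability.

By (C.2), the Gram matrix of the $U_j$ has eigenvalues in $[1/C_0,C_0]$. Also $t_j=d_j\sqrt n|\tilde\beta_j|$ with deterministic $d_j\in[C_0^{-1/2},C_0^{1/2}]$.

Multiplying the responses and $\omega_n$ by $2f(0)$ only rescales the problem. **Outside the statements of Theorems 1 and 2 and Corollary 1, we therefore take $f(0)=1/2$.** The letters $C,c$ denote positive constants, and $n$ is large. Events involving the existence of a tuning parameter are projections of Borel sets, hence measurable after completion.

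For $B\subset S$ and $A\subset S^c$, the spaces $W=\operatorname{span}X_{S\setminus B}$ and $E=\operatorname{span}\{U_j:j\in A\cup B\}$ are orthogonal, and together they span $X_{S\cup A}$. Call $(W,E)$ a *pair of order $k$* if $|A|+|B|\le k$. Given one deterministic unit vector $u\in V$ with $s\|u\|_\infty=O(\ell^{-20})$, we also count $(V\cap u^\perp,\mathbb Ru)$ as a pair of order 1. In all cases a unit vector $u\in E$ satisfies

$$\|u\|_\infty\le C\ell^{-20}\sqrt k/s.\tag{3}$$

Define

$$G_W(w)=\min_{m\in W}\|e-w-m\|_1,\qquad G(v)=G_V(Uv).$$

Thus $G(0)$ is the loss of the LAD fit on $S$. The first proposition is a uniform version of the quadratic expansions of Pollard (1991) and Xu and Ying (2010).

**Proposition 1** *Under (C.1)–(C.3), the following hold simultaneously with probability tending to one.*

*(a) Let $1\le N\le3p$, $|T|\le N$ and $w\in\operatorname{span}X_T$. If $\|w\|\le\ell^3\sqrt N$, then*
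$$\big|\|e-w\|_1-\|e\|_1+\varepsilon^Tw-\|w\|^2/2\big|\le C\ell^{-4}N .$$
*Whatever its norm, if $\|e-w\|_1\le\|e\|_1+\|w\|$, then $\|w\|\le C\sqrt{N\ell}$.*

*(b) Let $1\le k\le2p$, let $(W,E)$ have order $k$, and let $w\in E$. If $\|w\|\le\ell^2\sqrt k$, every minimizing $m$ has norm at most $C\sqrt{(s+k)\ell}$, and*
$$\big|G_W(w)-G_W(0)+\varepsilon^Tw-\|w\|^2/2\big|\le C\ell^{-4}k.\tag{4}$$
*Whatever its norm, if $G_W(w)-G_W(0)\le yk$ with $0\le y\le\ell^4/5$, then $\|w\|^2\le C(\ell+y)k$.*

*Proof* For an orthogonal projection $\Pi$ of rank $k$, Hsu et al. (2012) give

$$P\{\|\Pi\varepsilon\|^2>k+2\sqrt{kt}+2t\}\le e^{-t}.\tag{5}$$

By a union bound, the projections of $\varepsilon$ on all the spaces $\operatorname{span}X_T$ and $E$ have norms at most $C\sqrt{N\ell}$ and $C\sqrt{k\ell}$, respectively. The last assertions of (a) and (b) then follow from the expansions by convexity.

(a) Let $\Delta_i=|e_i-w_i|-|e_i|+\varepsilon_iw_i$. Then

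$$0\le\Delta_i\le2|w_i|1\{|e_i|\le|w_i|\},\qquad E\Delta_i=w_i^2/2+O\{w_i^2(1\wedge|w_i|)\}.$$

By (C.3), $\sum w_i^2(1\wedge|w_i|)\le C\ell^{-14}N$. If $|w_i|>\ell^{-5}$, then $|w_i|\le\ell^{10}w_i^2(1\wedge|w_i|)$. These indices therefore contribute at most $C\ell^{-4}N$ to $\sum|\Delta_i-E\Delta_i|$.

The other terms are bounded by $2\ell^{-5}$ and have total variance at most $C\ell^{-14}N$. Bernstein's inequality bounds their centered sum by $C\ell^{-4}N$ outside probability $e^{-C'N\ell}$, with $C'$ as large as we wish. A union bound over $N$, $T$ and $n^{-2}$-nets proves the expansion.

(b) Apply (a) with $N=s+k$. The quadratic separates in $w$ and $m$, so convexity gives the bound on $m$. It also gives (4) when $k\ge s$.

Suppose $k<s$. Fix a unit vector $u\in E$ and $|\theta|\le\ell^2\sqrt k$, and fit $e-\theta u$ on $W$. We use the basis description of Koenker and Bassett (1978). A pattern consists of a set $H$ of $\dim W$ interpolated observations and the signs $\sigma_i$ of the other residuals. It is optimal if it extends to a vector $a\in[-1,1]^n$ orthogonal to $W$, and this condition does not involve $e$.

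Break ties by adding a fixed generic linear function of $m$ to the objective. As there are finitely many patterns, it can be taken so small that the selected pattern is also optimal for the original problem. Almost surely, exactly one pattern admissible for the perturbed problem occurs.

Given this pattern and $e_H$, the fitted vector $y=\theta u+m$ is determined. The other errors are then independent, each conditioned on $\operatorname{sgn}(e_i-y_i)=\sigma_i$. With $\pi_i=2F(y_i)-1$, direct calculation gives the conditional moments

$$E\{(1+|\pi_i|)\varepsilon_i\mid\cdot\}=\sigma_i+\pi_i,\qquad \operatorname{Var}\{(1+|\pi_i|)\varepsilon_i\mid\cdot\}\le4|\pi_i| .$$

On the event in (a), $\|y\|\le r:=2\ell^2\sqrt s$. Take $t=C'k\ell\le r^2$. We have $\sum u_i^2|\pi_i|\le C\|u\|_\infty r$ and $|H|\le r^2$. The conditional Bernstein inequality therefore gives, outside probability $2e^{-t}$,

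$$\Big|\sum_iu_i\{(1+|\pi_i|)\varepsilon_i-a_i-\pi_i\}\Big|\le C\sqrt{\|u\|_\infty rt}+C\|u\|_\infty r^2 .$$

Next, $\sum u_i\pi_i=\theta+O(\|u\|_\infty r^2)$. Hoeffding's inequality, applied on a net of the ball of radius $r$ in $W+\mathbb Ru$, gives $|\sum u_i|\pi_i|\varepsilon_i|\le C\|u\|_\infty r^2$ outside probability $e^{-t}$. With (3), these bounds yield

$$|u^Ta-u^T\varepsilon+\theta|\le C\ell^{-8}\sqrt k .$$

Take a union bound over all pairs, over $u$ in an $n^{-2}$-net, and over $\theta\in n^{-1}\mathbb Z$. Since $-u^Ta$ is a subgradient of the convex function $\theta\mapsto G_W(\theta u)$, integration in $\theta$ gives (4). □

*Remark 1* Suppose that (C.1) and (C.2) hold, the entries of $X$ and of the $\sqrt nU_j$ are bounded, and $p\le n^{1/2-\delta}$ for some $\delta>0$. Then $\|w\|_\infty\le C\sqrt{p/n}\|w\|$ on the column space. Hence (C.3) holds, and Proposition 1(a) gives (C.4) with $\rho_n=C\sqrt{p\ell}$. Larger $p$ is treated in Sect. 5.

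## 3 Large sample properties

Conditions (C.1)–(C.5) are assumed in this section and the next. For a vector $\hat\beta$ write $\hat v=\sqrt n\hat\beta_{S^c}$, so that $X(\hat\beta-\beta_0)=U\hat v+\hat m$ with $\hat m\in V$. Let $\eta_\gamma$ be the value of $\eta$ at which the smallest null weight equals $\ell$.

Suppose $\hat\beta$ minimizes (1) among vectors supported in $S\cup A$. There is then a subgradient $a$ of $\|\cdot\|_1$ at $Y-X\hat\beta$ such that $n^{-1/2}X_j^Ta\in\lambda_j\partial|\hat\beta_j|$ for $j\in S\cup A$. Put $\xi=n^{-1/2}X_{S^c}^Ta$.

**Proposition 2** *With probability tending to one, the following hold for all $\gamma\in\mathcal G_n$.*

*(a) If $\eta\le\eta_\gamma$, $1\le k\le p$ and $|A|\le k$, then every such $\hat\beta$ satisfies*
$$\|\hat v\|\le C\sqrt{k\ell},\qquad L(\hat\beta)\le G(\hat v)+\ell^{-4}k,\qquad \max_{|T|\le k}\|(z-\Sigma\hat v-\xi)_T\|\le C\ell^{-2}\sqrt k .$$

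*(b) At $\eta=\eta_\gamma$ some candidate is supported in $S$ and has $L\le G(0)+\ell^{-4}$. Every candidate with $\eta>\eta_\gamma$ has $L\ge G(0)$.*

*Proof* By (C.4) and (C.5), $\max_{j\notin S}t_j/\min_{j\in S}t_j\le(s\ell^6)^{-1/\gamma_n}$. Thus $\eta\le\eta_\gamma$ implies $\|\lambda_S\|\le\ell^{-5}/\sqrt s$.

Comparing (1) at $\hat\beta$ and at $\beta_0$, and using Proposition 1(a), we get $\|X(\hat\beta-\beta_0)\|\le C\sqrt{(s+k)\ell}$. Comparing with the LAD fit on $S$ then gives $G(\hat v)\le L(\hat\beta)\le G(0)+\ell^{-4}k$. Proposition 1(b) now bounds $\hat v$.

Both $\|P_Va\|$ and $\|U^Ta-\xi\|$ are at most $C\|\lambda_S\|$. Let $v$ be supported in $A\cup T$, with $\|v-\hat v\|\le\sqrt k$. The subgradient inequality and the bounds on $\hat m$ and on the minimizer defining $G(v)$ give

$$G(v)\ge L(\hat\beta)-\xi^T(v-\hat v)-\ell^{-4}k .$$

Taking $v=\hat v$ proves the second bound. Put $r=z-\Sigma\hat v-\xi$. Using $L(\hat\beta)\ge G(\hat v)$ and (4), we obtain

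$$r^T(v-\hat v)\le C\|v-\hat v\|^2+C\ell^{-4}k .$$

Choosing $v-\hat v=\ell^{-2}\sqrt k\,r_T/\|r_T\|$ proves the third bound.

For (b), take $A=\emptyset$ and $k=1$. Then $|\xi_j|\le|z_j|+o(1)\le C\sqrt\ell<\lambda_j$ for all null $j$, so the restricted minimizer is a global one. The last assertion holds because, for fixed $\gamma$, the loss of the minimizers of (1) is nondecreasing in $\eta$. □

We next construct a map of the sample space that translates the scores and the first-stage estimate together. Let $h=\ell^{-8}$, and let $\psi(x)$ be $\{2F(x)-1\}/h$ truncated to $[-1,1]$. Put

$$\bar z=U^T\psi(e),\qquad \tilde v=\sqrt n\tilde\beta_{S^c}.$$

The variables $\psi(e_i)-\varepsilon_i$ are centered and bounded, with variance $O(h)$. Bernstein's inequality therefore gives $\|\bar z-z\|_\infty\le\ell^{-3}$ with probability tending to one. Let $\Omega^*$ be the event $\|X(\tilde\beta-\beta_0)\|_\infty\le h$.

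**Proposition 3** *For each $b\in\mathbb R^q$ with $\|b\|_1\le\ell^2$ there are a map $\mathcal T_b$ and an event $\Omega_b$, with $P(\Omega_b^c)\le e^{-\ell^3}$, having the following properties.*

*(a) On $\Omega_b\cap\Omega^*$,*
$$\tilde v(\mathcal T_be)=\tilde v(e)-b,\qquad\|\bar z(\mathcal T_be)-\bar z(e)+\Sigma b\|\le\ell^{-4}.$$

*(b) If $\mathcal B\subset\Omega_b\cap\{b^Tz-b^T\Sigma b/2\ge y\}$ and $\mathcal T_b\mathcal B\subset\mathcal B'$, then $P(\mathcal B)\le e^{1-y}P(\mathcal B')$.*

*Proof* Let $w=Ub$, so that $\|w\|\le C\ell^2$ and $\|w\|_\infty\le C\ell^{-18}$. Let $Q_i$ have density $\varphi_if$, where

$$\varphi_i(x)=\begin{cases}F(-4h-w_i)/F(-4h),&x<-4h,\\ f(x-w_i)/f(x),&|x|\le4h,\\ \{1-F(4h-w_i)\}/\{1-F(4h)\},&x>4h.\end{cases}$$

Let $\mathcal T_b$ act on coordinate $i$ as the increasing map that carries $Q_i$ to $F$. It equals $x-w_i$ on $[-4h,4h]$, and it carries $Q=\bigotimes Q_i$ to $P$.

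The variable $\varphi_i(e_i)-1-w_i\varepsilon_i$ has mean zero. It is $O(|w_i|)$ when $|e_i|\le4h$ and $O(h|w_i|)$ otherwise. Bernstein's and Hoeffding's inequalities give, outside probability $e^{-\ell^3}/2$,

$$\sum(\varphi_i-1)=w^T\varepsilon+o(1),\qquad\sum(\varphi_i-1)^2=\|w\|^2+o(1).$$

Also $\sum|\varphi_i-1|^3=o(1)$. Hence $\log(dQ/dP)=b^Tz-b^T\Sigma b/2+o(1)$. It follows that $P(\mathcal B)\le e^{1-y}Q(\mathcal B)\le e^{1-y}P(\mathcal B')$.

For (a), monotonicity gives $\psi\{(\mathcal T_be)_i\}=\psi(e_i-w_i)$. The difference $\psi(e_i-w_i)-\psi(e_i)$ is bounded by $C|w_i|/h$ and has mean $-w_i\{1+O(h)\}$. Apply Hoeffding's inequality to each of the $q$ coordinates. Outside probability $e^{-\ell^3}/2$, the norm in (a) is at most

$$Ch\|w\|+C\sqrt q\max_j\|U_j\|_\infty\,\ell^{3/2}\|w\|/h\le\ell^{-4}.$$

Finally, $w=X\delta_b$ for a vector $\delta_b$ whose null part is $b/\sqrt n$. On $\Omega^*$, the difference

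$$\|\mathcal T_be-X(\delta-\delta_b)\|_1-\|e-X\delta\|_1$$

is constant for $\delta$ near $\tilde\beta-\beta_0$. Indeed, the terms with $|e_i|\le4h$ agree, and the others are linear with equal slopes. By convexity, the lexicographically first minimizer is determined locally. It is therefore translated by $-\delta_b$. □

For a power of two $N\le q$, put $\ell_N=\log(q\ell^2/N)$.

**Proposition 4** *There are constants $C_1,c_1>0$ such that, with probability tending to one, the following hold for all such $N$.*

*(a) $\sum_jz_j^21\{|z_j|>C_1\sqrt{\ell_N}\}\le N$.*

*(b) If $\ell_N\ge12\log\ell$ and $x=c_1\sqrt{\ell_N}$, then $\mathcal J_N=\{j\notin S:|\bar z_j|\ge2x,\ t_j\ge x\}$ has more than $N\ell^2$ elements.*

*Proof* The $z_j$ are uniformly sub-Gaussian. For large $C_1$ the sum in (a) has mean at most $Cqe^{-\ell_N}=CN/\ell^2$. Apply Markov's inequality and sum over the $O(\ell)$ values of $N$.

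For (b), fix a null $j$ and consider the six shifts $b=\pm9iC_0x1_j$, $i=1,2,3$. At least one satisfies

$$b_jz_j\ge0,\qquad|\bar z_j-\Sigma_{jj}b_j|\ge4x,\qquad d_j|\tilde v_j-b_j|\ge x .$$

This is because three shifts have the right sign, and each of the last two requirements excludes at most one of them.

On $\Omega_b\cap\Omega^*$, applying $\mathcal T_b$ puts $j$ in the set $\mathcal J'=\{j:|\bar z_j|\ge3x,\ t_j\ge x\}$. The other $t_j$ with null index are unchanged, and $\bar z$ moves by at most $Cx$. So $|\mathcal J'(\mathcal T_be)|\le|\mathcal J_N(e)|+C$. Summing Proposition 3(b) over $j$ and the six shifts gives

$$qP(|\mathcal J_N|\le N\ell^2,\ \Omega^*)\le Ce^{Cx^2}N\ell^2+6qe^{-\ell^3}.$$

For small $c_1$, the probability is at most $C\ell^4e^{-\ell_N/2}+6e^{-\ell^3}\le C\ell^{-2}$. Sum over $N$. □

## 4 Data-driven two-stage procedure

### 4.1 Overfitting along the solution path

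The next proposition is the main step. If a candidate gains much from each null variable, then many translations lead to samples of far higher density. The translated coordinates can almost be read off from the new sample, so few samples share an image.

**Proposition 5** *Let $0<\omega\le\ell$ be deterministic, put $D=2\ell/\omega$, and suppose that $\omega/(\Gamma_n\log D)\to\infty$. With probability tending to one, no candidate has $k\ge1$ nonzero null coefficients and $L(\hat\beta)\le G(0)-\omega k/2$.*

*Proof* The assumption implies $\omega/\log\ell\to\infty$. Work on the intersection of $\Omega^*$, the events in Propositions 1, 2 and 4, and the events $\|z\|_\infty\le C\sqrt\ell$ and $\|\bar z-z\|_\infty\le\ell^{-3}$. Suppose that such a candidate exists, with null support $A$. Let $N$ be the power of two with $N\le k<2N$.

By Proposition 2(b), $\eta\le\eta_\gamma$. Hence Proposition 2(a) applies, with $|\xi_j|\le\lambda_j$ for every null $j$.

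*Step 1. Many coordinates are large.* Put $K=z^T\hat v$. By (4) and Proposition 2(a),

$$K\ge\omega k/3,\qquad K=\hat v^T\Sigma\hat v+\sum_{j\in A}\lambda_j|\hat v_j|+o(k).$$

Thus $\|\hat v\|^2\le2C_0K$ and $\sum_A\lambda_j|\hat v_j|\le2K$. Remove from $A$ every index satisfying one of

$$|z_j\hat v_j|\le K/(8k),\qquad|z_j|\le\lambda_j/16,\qquad|z_j|\le c\sqrt\omega,\qquad|z_j|>C_1\sqrt{\ell_N}.$$

Each class contributes at most $K/8$ to $\sum|z_j\hat v_j|$. For the third class use Cauchy–Schwarz with $c$ small. For the fourth use Cauchy–Schwarz and Proposition 4(a).

The remaining set $J$ has $\sum_Jz_j\hat v_j\ge K/2$, and hence $\sum_Jz_j^2\ge c\omega k$. Consequently

$$|J|\ge cN/D,\qquad\ell_N\ge c\omega\ge12\log\ell .$$

Write $\lambda_j=\tau(\tau/t_j)^\gamma$ and $x=c_1\sqrt{\ell_N}$. We claim that $\tau>x$. Otherwise $|\bar z_j-\xi_j|\ge x\ge1$ on $\mathcal J_N$. Take $T\subset\mathcal J_N$ of size $k'=\lceil N\ell^2\rceil$. Proposition 2(a), with $k'$ in its third bound, gives

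$$\sqrt{k'}\le\|(\bar z-\xi)_T\|\le C\sqrt{k\ell}+o(\sqrt{k'}),$$

which is false.

For $j\in J$ we now have $\lambda_j\le16|z_j|\le C\tau$. Since $\gamma\ge1$, this gives $t_j\ge c\tau$. With $\nu=\omega/\sqrt\ell$, every $j\in J$ therefore satisfies

$$c\sqrt\omega\le|z_j|\le C\sqrt\ell,\qquad\lambda_j\le16|z_j|\le Ct_j,\qquad|\hat v_j|\ge\frac{\omega}{24|z_j|}\ge c\nu.\tag{6}$$

*Step 2. A quadratic substitute.* Put $\mu=c_2\sqrt\ell/D^2$, with $c_2$ small. Note that $\ell^{-2}=o(\mu)$. Round $\gamma$ down to a point $\gamma'\ge1$ of the geometric grid with ratio $1+c/(ND^2)$, and set

$$\lambda_j'=\sqrt\ell\,(\lambda_j/\sqrt\ell)^{\gamma'/\gamma}.$$

Then $\lambda'_j=\eta't_j^{-\gamma'}$ for some $\eta'>0$. The map $\lambda\mapsto\lambda'$ is increasing. For a small enough grid constant, it moves each point of $[0,C\sqrt{N\ell}]$ by at most $\mu$. This interval contains every $|\xi_j|$, by Proposition 2(a). Hence $\lambda_j'\ge|\xi_j|-\mu$ for all null $j$, and $|\lambda_j'-\lambda_j|\le\mu$ on $A$.

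Let $v(\bar z,\tilde v;\eta)$ be the minimizer of

$$\tfrac12v^T\Sigma v-\bar z^Tv+\sum_{j\notin S}\{\eta(d_j|\tilde v_j|)^{-\gamma'}+2\mu\}|v_j|.\tag{7}$$

By strong convexity, it is $C_0$-Lipschitz in $\bar z$ and in the vector of weights. Put $v^*=v(\bar z,\tilde v;\eta')$, $\delta=v^*-\hat v$ and $r=\bar z-\Sigma\hat v-\xi$.

We have $\|r_T\|\le\mu\sqrt k/2$ whenever $|T|\le k$. So fewer than $k$ entries of $r$ exceed $\mu$ in absolute value. Subtracting the optimality conditions gives

$$\delta^T\Sigma\delta\le\sum_{j\in A}(|r_j|+3\mu)|\delta_j|+\sum_{j\notin A}(|r_j|-\mu)|\delta_j|\le C\mu\sqrt k\|\delta\| .$$

Thus $\|\delta\|\le C\mu\sqrt k$. At most $C\mu^2k/\nu^2\le|J|/2$ indices of $J$ have $|v_j^*|<|\hat v_j|/2$. Remove them from $J$.

*Step 3. Translations.* For $j\in J$, let $x_j^*$ be the largest power of two not exceeding $|z_j|$, and put

$$b_j=c_3\operatorname{sgn}(z_j)\,\frac{\omega}{\gamma'x_j^*}.$$

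For given $\gamma'$, these numbers lie in a deterministic set of at most $CD$ values. By (6), if $c_3$ is small, replacing $\tilde v_j$ by $\tilde v_j-b_j$ changes $t_j$ by a fraction at most $1/(4\gamma')$. It therefore changes the $j$th weight in (7) by at most $C\gamma'|b_j|$.

For vectors $b$ supported in $J$ with entries in $\{0,b_j\}$, put $v^b=v(\bar z-\Sigma b,\tilde v-b;\eta')$. Any two such vectors satisfy

$$\|v^b-v^{b'}\|\le C\gamma'\|b-b'\|,\tag{8}$$

with $C$ independent of $c_3$. Choose $c_3$ so small that $C\gamma'|b_j|\le|\hat v_j|/8$.

Let $M=\max\{1,\min(\lfloor\ell\rfloor,\lfloor c_4\sqrt N/D\rfloor)\}$. Draw $j_1,\dots,j_M$ from $J$ without replacement, and put $b=\sum_ib_{j_i}1_{j_i}$. Let $b^{(i)}$ be this sum without its $i$th term. By (6) and (8), $\|v^{b^{(i)}}-v^*\|^2\le CM\omega$.

Condition on the indices other than $j_i$. The chance that coordinate $j_i$ of $v^{b^{(i)}}-v^*$ exceeds $|\hat v_{j_i}|/8$ in absolute value is at most

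$$CM\omega/(\nu^2|J|)\le CMD^2/N .$$

It is zero if $M=1$. For small $c_4$, at least half of the tuples avoid all $M$ of these events. Adding the $i$th term by (8), we find at least $(cN/D)^M$ tuples such that

$$\min_i|v^b_{j_i}|\ge c\nu,\qquad\|v^b\|^2\le CN\ell .\tag{9}$$

For each of them $\|b\|_1\le\ell^2$. With $c_3$ small, they also satisfy

$$b^Tz-b^T\Sigma b/2\ge cM\omega/\gamma'.\tag{10}$$

*Step 4. Counting preimages.* Fix $N$ and $\gamma'$. For a sample $e$, let $\mathcal C(e)$ be the set of $M$-tuples with the following property. For some $\eta>0$, the vector $v(\eta)=v(\bar z(e),\tilde v(e);\eta)$ satisfies (9) with $c$ halved and $C$ doubled. By Proposition 3(a), on $\Omega_b$ each tuple found in Step 3 belongs to $\mathcal C(\mathcal T_be)$.

The minimum of (7) is $-\Psi(\eta)$, where $\Psi(\eta)=v(\eta)^T\Sigma v(\eta)/2$. The objective increases with $\eta$ and is strongly convex. Therefore

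$$\|v(\eta_1)-v(\eta_2)\|^2\le2C_0\{\Psi(\eta_1)-\Psi(\eta_2)\},\qquad\eta_1<\eta_2 .$$

Cut the relevant range $[0,CN\ell]$ of $\Psi$ into $CND^2$ intervals, each of length a small multiple of $\nu^2$. Within one interval the solutions differ by a small multiple of $\nu$. The entries of all the corresponding tuples then lie in one set of at most $CN\ell/\nu^2\le CND^2$ indices. Hence, for every $e$,

$$|\mathcal C(e)|\le(CND^2)^{M+1}.$$

Let $\mathcal B_{N,\gamma'}$ be the event that we are on the events listed at the start and an offending candidate with these values of $N$ and $\gamma'$ exists. Apply Proposition 3(b), with (10), to each tuple and each of its at most $(CD)^M$ possible shifts. Summing gives

$$(cN/D)^MP(\mathcal B_{N,\gamma'})\le(CD)^Me^{1-cM\omega/\gamma'}(CND^2)^{M+1}+e^{C\ell^2-\ell^3}.$$

Consequently

$$P(\mathcal B_{N,\gamma'})\le CND^2\big(CD^4e^{-c\omega/\gamma'}\big)^M+e^{-\ell^3/2}.$$

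The definition of $M$ gives $N\le(CD^2)^M$. Each interval $[2^i,2^{i+1})$ contains at most $CND^2$ grid points. Since $\omega/(\Gamma_n\log D)\to\infty$, the sum of the first term over these points is at most

$$N^{-1}\big(CD^{14}e^{-c\omega/2^i}\big)^M\le N^{-1}e^{-c'\omega/2^i}.$$

Summing over the powers of two $N$ and over $2^i\le\Gamma_n$ gives $O(e^{-c'\omega/\Gamma_n})=o(1)$. There are at most $n^C$ terms $e^{-\ell^3/2}$, so their sum is also $o(1)$. □

### 4.2 Oracle property

For a nonzero deterministic $c_n\in\mathbb R^s$, put

$$\sigma_n^2=c_n^T(X_S^TX_S)^{-1}c_n,\qquad u_n=X_S(X_S^TX_S)^{-1}c_n/\sigma_n .$$

**Theorem 1** *(Oracle property) Assume (C.1)–(C.5) and one of the following.*

*(i) $P(\omega_n\ge\omega)\to1$ for a deterministic sequence $0<\omega\le\log n$ with*
$$\frac{\omega}{\Gamma_n\log(2\log n/\omega)}\to\infty .$$

*(ii) $P\{2f(0)\omega_n\ge\log q+\delta\log n\}\to1$ for some $\delta>0$, with $\Gamma_n$ arbitrary.*

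*Then the tuned estimator $\hat\beta$ has the following properties.*

*(a) $P(\operatorname{supp}\hat\beta=S)\to1$.*

*(b) If $s\|u_n\|_\infty=O(\ell^{-20})$, then $2f(0)\,c_n^T(\hat\beta_S-\beta_{0S})/\sigma_n\to N(0,1)$ in distribution.*

By (C.3), part (b) covers every $c_n$ with a bounded number of nonzero entries.

*Proof* Let $B$ be the set of relevant variables omitted by $\hat\beta$, and let $A$ be its null support. Comparison with the candidate in Proposition 2(b) gives

$$L(\hat\beta)\le G(0)+\omega_n(|B|-|A|)+o(1).\tag{11}$$

Suppose $A\cup B\neq\emptyset$. Let $(W,E)$ be the associated pair, and let $w$ be the component of $X(\hat\beta-\beta_0)$ in $E$. Then $G_W(w)\le L(\hat\beta)$ and $G(0)\le G_W(0)$. By (C.2), (11) and Proposition 1(b),

$$|B|\,n\beta_{\min}^2/C_0\le\|w\|^2\le C(\ell+\omega_n)(|A|+|B|).$$

By (C.5), this forces $k=|A|\ge1$ and $|B|=o_p(1)k$. Hence

$$L(\hat\beta)\le G(0)-\{1-o_p(1)\}\omega_nk .\tag{12}$$

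Under (i), Proposition 5 excludes (12) with probability tending to one.

Under (ii) we use the classical union bound. Since $G(\hat v)\le G(0)$, the expansion (4) applies at $\hat v$. Use (5) with $t=k(\log q+\log\ell)$ for all null sets of size $k$. Uniformly in $A$,

$$G(0)-L(\hat\beta)\le k\{\log q+O(\sqrt\ell)\},$$

which again contradicts (12). This proves (a).

For (b), put $W=V\cap u_n^\perp$ and

$$\hat\theta=u_n^TX(\hat\beta-\beta_0).$$

On the event in (a), $\hat\theta=c_n^T(\hat\beta_S-\beta_{0S})/\sigma_n$. By (11), it minimizes $\theta\mapsto G_W(\theta u_n)$ up to $o(1)$. Expansion (4) and convexity give $\hat\theta=u_n^T\varepsilon+o_p(1)$. Since $\|u_n\|=1$ and $\|u_n\|_\infty\to0$, Lindeberg's theorem applies. □

**Corollary 1** *Assume (C.1)–(C.5) and $E|e_1|<\infty$. Let $\omega_n=\hat\sigma(\log n)/2$ and $\kappa=f(0)E|e_1|$. The conclusions of Theorem 1 hold if $\Gamma_n=o(\log n)$. They hold for arbitrary $\Gamma_n$ if $q\le n^{\kappa-\delta}$ for some $\delta>0$.*

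*Proof* By (C.4) and the law of large numbers, $\hat\sigma\to E|e_1|$ in probability. Apply (i) with $\omega$ a small multiple of $\log n$, or apply (ii). □

## 5 Gaussian designs

### 5.1 Verification of the conditions

**Proposition 6** *Assume (C.1). Let the rows of $X$ be i.i.d. $N(0,\Sigma_0)$ and independent of the errors, with the eigenvalues of $\Sigma_0$ bounded away from zero and infinity. If $p\le n/\ell^{70}$ and $s\le\sqrt n/\ell^{21}$, then (C.2) and (C.3) hold with probability tending to one, and (C.4) holds with $\rho_n=C\sqrt\ell$. The condition on $u_n$ in Theorem 1(b) holds with probability tending to one for every deterministic $c_n$.*

*Proof* A standard Gaussian $a\times b$ matrix with $a\ge b$ has all its singular values within $\sqrt b+t$ of $\sqrt a$, outside probability $2e^{-t^2/2}$ (Davidson and Szarek 2001). This gives (C.2). It also gives $\|X_I\|_{\rm op}^2\le C(p+|I|\ell)$ simultaneously for all sets $I$ of rows.

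For $w$ as in (C.3), the set $I=\{i:|w_i|>\ell^{-20}\}$ has at most $p\ell^{47}$ elements. Hence $\sum_Iw_i^2\le Cp\ell^{48}\|w\|^2/n$, which proves the second part of (C.3). The directions of the $U_j$ and of $u_n$ are uniform on the sphere of $\mathbb R^n$. Their sup norms are therefore at most $C\sqrt{\ell/n}$. This proves the first part of (C.3) and the claim about $u_n$.

Let $\Pi$ project on the column space of $X$. Proposition 1(a) gives

$$\|X(\tilde\beta-\beta_0)-\Pi\varepsilon\|\le C\ell^{-2}\sqrt p,\tag{13}$$

and (5) gives $\|\Pi\varepsilon\|\le C\sqrt{p+\ell}$. The law of $\Sigma_0^{1/2}(\tilde\beta-\beta_0)$ is rotation invariant. Thus $\sqrt n\|\tilde\beta-\beta_0\|_\infty\le C\sqrt{p+\ell}\,\min(1,\sqrt{\ell/p})\le C\sqrt\ell$ with probability tending to one.

It remains to bound the fitted values. By equivariance take $\Sigma_0=I$ and $\beta_0=0$. Fix $i$, and let $\beta^\pm$ minimize

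$$\sum_{j\ne i}|e_j-x_j^T\beta|\mp x_i^T\beta .$$

Monotonicity of subgradients gives $x_i^T\beta^-\le x_i^T\tilde\beta\le x_i^T\beta^+$. These objectives differ from $L$ by functions with Lipschitz constant $2\|x_i\|=o(\sqrt n)$. By Proposition 1(a), there is one event $\mathcal E$, of probability tending to one, on which all these minimizers exist, have norm at most $C\sqrt{p\ell/n}$, and $\|X\|_{\rm op}\le2\sqrt n$. They are almost surely unique. We treat $b=\beta^+$; the other case is identical.

Let $H$ be the basis of this solution and $\sigma_j$ its residual signs, with $\sigma_i=1$. Changing variables from $e_H$ to $b$ shows that $(X,H,\sigma,b)$ has density

$$\phi(X)\,|\det X_H|\,1\{\text{dual feasibility}\}\prod_{j\in H}f(x_j^Tb)\prod_{j\notin H\cup\{i\}}P\{\sigma_j(e_1-x_j^Tb)>0\}.$$

Here $\phi$ is the Gaussian density and $X_H$ consists of the rows in $H$. Dual feasibility involves the rows outside $H$ only through $\sum_{j\notin H}\sigma_jx_j$.

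Put $y_j=\sigma_jx_j^Tb/\|b\|$. For a power of two $x\in[\ell,2\sqrt n]$, form a set $I$ from $i$ and $x-1$ other indices drawn at random outside $H$. Condition on $H,\sigma,b,I$, on the rows outside $I$, on the components orthogonal to $b$ of the rows in $I$, and on the average $\bar y$ of $y_I$.

The law of $y_I$ is then standard Gaussian on a hyperplane, reweighted by a factor in $[0,1]$. If $|\bar y|\le5$ and $\|b\|\le C\sqrt{p\ell/n}$, this factor is at least $4^{-x}$ on the set $\max_I|y_j-\bar y|\le\ell$. That set has Gaussian probability at least $1/2$. The conditional probability that $|y_i-\bar y|\ge x/2$ is thus at most $4^{x+1}e^{-x^2/8}$.

On $\mathcal E$, at least $n/2$ indices outside $H$ have $|y_j|\le3$. With probability at least $3^{-x}$, all the drawn indices are of this kind. In that case $x\le|y_i|<2x$ implies $|\bar y|\le5$ and $|y_i-\bar y|\ge x/2$. Therefore

$$P(\mathcal E,\ x\le|y_i|<2x)\le3^x4^{x+1}e^{-x^2/8}\le n^{-2}.$$

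Sum over $x$, $i$ and the two signs. With probability tending to one, $\max_i|x_i^T\tilde\beta|\le C\ell^{3/2}\sqrt{p/n}=o(\ell^{-8})$. □

Theorem 1 thus applies to these designs, by conditioning on $X$.

*Remark 2* For these designs, with BIC and a single exponent $\gamma_n=o(\log n)$, condition (C.5) is met when

$$\beta_{\min}\ge Ce^{\ell/\gamma_n}\sqrt{\log n/n}.$$

The factor $e^{\ell/\gamma_n}$ may diverge arbitrarily slowly.

### 5.2 The range of the exponent

**Theorem 2** *Assume (C.1) and $E|e_1|<\infty$, and put $\kappa=f(0)E|e_1|$. Let $X$ have i.i.d. $N(0,1)$ entries independent of the errors, with $p=\lfloor n^\alpha\rfloor$ and $0<\alpha<1$. Let $s$ and the nonzero coefficients be fixed. Tune by BIC over $\eta>0$ and $1<\gamma\le\Gamma_n$, where $\Gamma_n=\infty$ is allowed.*

*(a) If $\alpha<\kappa$ or $\Gamma_n=o(\log n)$, both conclusions of Theorem 1 hold, for every $c_n$.*

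*(b) If $\alpha>\kappa$ and $g=\limsup\Gamma_n/\log n>0$, then*
$$\limsup_nP(\operatorname{supp}\hat\beta\ne S)\ge(1-\kappa/\alpha)^{\alpha/g}.$$
*If $\alpha>\kappa$ and $\Gamma_n/\log n\to\infty$, this probability tends to one.*

*Proof* Part (a) follows from Proposition 6 and Corollary 1.

For (b), the coordinates of $\zeta=X^T\varepsilon/\sqrt n$ are i.i.d. $N(0,1)$. The vector $\sqrt n(\tilde\beta-\beta_0)-\zeta$ has a rotation-invariant law. By (13) and $\|X^TX/n-I\|_{\rm op}=O_p(\sqrt{p/n})$, its norm is $O_p(\ell^{-2}\sqrt p)$. Its sup norm is therefore $O_p(\ell^{-3/2})$. Uniformly over null $j$,

$$t_j=|\zeta_j|+O_p(\ell^{-3/2}),\qquad z_j=\zeta_j+O_p(n^{-c}),\qquad\|\Sigma-I\|_{\rm op}=O_p(n^{-c}).$$

Label the null indices with the two largest $|\zeta_j|$ as 1 and 2. Classical extreme value theory gives $\zeta_1^2/(2\alpha\ell)\to1$ in probability. It also shows that $E_n=\sqrt{2\alpha\ell}\,(|\zeta_1|-|\zeta_2|)$ converges in law to a standard exponential variable.

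Fix a finite $g_0\in(0,g]$. Along a subsequence, choose admissible exponents with $\gamma/\ell\to g_0$. Put $\tau=|\zeta_2|+1/\ell$ and $\eta=\tau^{1+\gamma}$. With probability tending to one, $\lambda_j\ge\tau$ for all null $j\neq1$. Moreover

$$\lambda_1^2=2\alpha\ell\,\{e^{-g_0E_n/\alpha}+o_p(1)\}.$$

In particular $\eta\le\eta_\gamma$.

Minimize (1) over vectors supported in $S\cup\{1\}$. By Proposition 2(a), $|\xi_j|\le|\zeta_j|+O_p(\ell^{-2})<\tau$ for the other null indices. This minimizer is therefore a candidate. The same proposition gives

$$\hat v_1=\operatorname{sgn}(\zeta_1)(|\zeta_1|-\lambda_1)_++O_p(\ell^{-2}).$$

By (4), its loss is

$$G(0)-\tfrac12(\zeta_1^2-\lambda_1^2)_++o_p(1)=G(0)-\alpha\ell\,(1-e^{-g_0E_n/\alpha})+o_p(\ell).$$

It uses at most $s+1$ variables, and $\omega_n=\kappa\ell+o_p(\ell)$. Every vector with support $S$ has criterion at least $G(0)+s\omega_n$. Our candidate beats all of them by more than $1/n$ with limiting probability at least

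$$\lim P\{\alpha(1-e^{-g_0E_n/\alpha})>\kappa\}=(1-\kappa/\alpha)^{\alpha/g_0}.$$

Let $g_0\uparrow g$. If $\Gamma_n/\ell\to\infty$, no subsequence is needed and $g_0$ is arbitrary. □

*Remark 3* The constant $\kappa$ equals $1/\pi$ for normal errors, $1/2$ for Laplace errors and $1/4$ for uniform errors. The proof also shows that best-subset BIC fails with probability tending to one when $\alpha>\kappa$. Hence Theorem 1(i) cannot be obtained by comparison with unpenalized refits.

## 6 Discussion

Under the stated conditions, the two-stage procedure retains the oracle property in nearly the whole range of dimensions in which its first stage is defined, provided that its exponent is $o(\log n)$. An exponent of order $\log n$ makes the weights act almost like a hard threshold. In the setting of Theorem 2, BIC then overfits with positive probability once $p$ exceeds $n^\kappa$ by a power of $n$. The fixed choice $\gamma=1.5$, used in most of the simulations of Xu and Ying (2010), lies in the safe range.

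The results have several limits. They do not cover $p\ge n$, which Lee et al. (2014) and Zheng et al. (2015) allow with their modified criteria. For fixed $p$, the Lipschitz condition in (C.1) and the logarithmic rate in (C.3) are stronger than the assumptions of Xu and Ying (2010). The powers of $\log n$ have not been optimized. Necessity is proved only for BIC in the setting of Theorem 2, and the boundary $\alpha=\kappa$ is not settled for large exponents. We do not know whether the logarithmic factor in Theorem 1(i) is needed for penalties of smaller order than $\log n$.
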